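# Covering two skew-supermodular functions by replacing two hyperedges at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short elementary proof of a theorem of Bernáth and Király: if two symmetric skew-supermodular functions have the same maximum value $k$, then every degree specification that is bounded by $k$ and dominates both functions is realized by a nearly uniform hypergraph of $k$ hyperedges covering both. The proof starts from any nearly uniform hypergraph with $k$ hyperedges and the right degrees, and raises the requirements in unit steps. Each step replaces at most two hyperedges, and rests on the fact that the union of two matchings is bipartite. No polyhedral result is used. Given a maximization oracle, the proof is an algorithm that is polynomial in $k$ and the number of nodes. Combined with weighted matroid intersection, it finds a common cover of minimum total size whenever a common cover exists.

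## 1 Introduction

This paper gives a new proof of the main result of Bernáth and Király [3] (Theorem 2.1 below). That result extends a covering theorem of Szigeti [9] from one function to two, and it allows two hypergraph connectivity augmentation problems with equal maximum deficiency to be solved simultaneously.

Let $V$ be a finite nonempty set. We call $p:2^V\to\mathbb Z\cup\{-\infty\}$ *skew-supermodular* if each pair $X,Y\subseteq V$ satisfies one or both of

$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y),\tag{$\cap\cup$}$$

$$p(X)+p(Y)\le p(X-Y)+p(Y-X),\tag{$-$}$$

and *symmetric* if $p(X)=p(V-X)$ for all $X$. A *maximizer* of $p$ is a set on which $p$ takes its maximum. A vector $m:V\to\mathbb Z_+$ is also viewed as the set function $m(X)=\sum_{v\in X}m(v)$. We write $\chi_Z$ for the characteristic vector of $Z$, and $\chi_v$ for $\chi_{\{v\}}$.

A *hypergraph* $H$ is a finite family of subsets of $V$, its *hyperedges*, which may be repeated or empty. Its *total size* is the sum of their sizes, and it is *nearly uniform* if any two of these sizes differ by at most one. Let $b_H(X)$ be the number of hyperedges meeting $X$, and $d_H(X)$ the number meeting both $X$ and $V-X$. We abbreviate $d_H(\{v\})$ to $d_H(v)$. The hypergraph *covers* $p$ if $d_H\ge p$, and *weakly covers* $p$ if $b_H\ge p$.

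The proof in [3] builds the hyperedges one by one. It shows that the candidates for the next hyperedge, for one function, are the integer points of a generalized polymatroid. It then uses the integrality of the intersection of two such polyhedra. This method goes back to Tardos's proof [10] of Schrijver's supermodular colouring theorem; see also [5] and [8]. Bérczi, Chandrasekaran, Király and Kulkarni [2] developed it into a strongly polynomial algorithm based on linear programming. We know of no earlier proof of Theorem 2.1 that avoids polyhedra.

The closest relative of our argument is Schrijver's original proof [7] of his colouring theorem, whose technique is also used by Mizutani [6]. It concerns intersecting supermodular functions and one colour per node, and it extends a partial colouring element by element, as in the proof of Kőnig's edge-colouring theorem. We take three ideas from it: allowing a modular slack in the requirements, finding a missing colour by uncrossing, and redistributing two colour classes. The difference is that we change the requirements instead of colouring new elements. Our hypergraph has its final degrees and hyperedge sizes from the start, and only one function needs attention in each step. Thus there are no partial solutions and no separate balancing argument.

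Section 2 contains the whole proof of Theorem 2.1 and uses no outside result. Section 3 derives the colouring and hyperedge-characterization theorems of [3], and then the algorithmic statement. The only result quoted there is weighted matroid intersection, which is used to choose the cheapest degrees.

## 2 Results

There are two forms of the covering problem: the degrees may be specified, or their cost may have to be minimized. The main theorem settles the first.

**Theorem 2.1** ([3, Corollary 3.5]). *Let $p_1,p_2$ be symmetric skew-supermodular functions with the same maximum value $k$. Let $m:V\to\{0,\dots,k\}$ satisfy*

$$m(X)\ge\max\{p_1(X),p_2(X)\}\quad\text{for all }X\subseteq V.$$

*Then there is a nearly uniform hypergraph $H$ with exactly $k$ hyperedges that covers $p_1$ and $p_2$ and has $d_H(v)=m(v)$ for all $v\in V$.*

For the second form we need access to the functions. A *maximization oracle* for $p$ takes an explicitly listed hypergraph $G$ and returns $\max_X\,(p(X)-b_G(X))$. This is a special case of the oracle assumed in [3].

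**Theorem 2.2** ([3]). *Let $p_1,p_2$ be symmetric skew-supermodular functions with the same maximum value $k\ge1$ and with $p_1(\emptyset),p_2(\emptyset)\le0$, given by maximization oracles. Let $c:V\to\mathbb Q_+$. In time polynomial in $|V|$, $k$ and the size of $c$, one can find a hypergraph $H$ that minimizes $\sum_v c(v)d_H(v)$ among all hypergraphs covering both functions. This $H$ is nearly uniform and has $k$ hyperedges. For $c\equiv1$ it has minimum total size.*

The condition $p_i(\emptyset)\le0$ is necessary for a cover to exist. As in [3], the running time depends on $k$, because the hyperedges are listed individually; we do not reprove the strongly polynomial bound of [2]. As observed in [3], a nonsymmetric skew-supermodular $p$ can be replaced by $\max\{p(X),p(V-X)\}$, which is skew-supermodular and has the same maximum and the same covers. The oracle is then needed for this function.

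### 2.1 Weak covering

Let $k\ge0$ be an integer and $m:V\to\{0,\dots,k\}$. A *$(k,m)$-hypergraph* is a nearly uniform hypergraph with exactly $k$ hyperedges in which each node $v$ lies in exactly $m(v)$ hyperedges. One always exists: list the nodes with $m(v)$ consecutive copies of each $v$, and deal this list cyclically to the $k$ hyperedges.

A set function $p$ is *$(k,m)$-bounded* if it is skew-supermodular and $p(X)\le\min\{k,m(X)\}$ for all $X$. Symmetry plays no role in this subsection.

**Theorem 2.3.** *Any two $(k,m)$-bounded functions are weakly covered by a common $(k,m)$-hypergraph.*

We begin with some standard facts.

**Lemma 2.4.** *Let $p$ be skew-supermodular with a finite maximum.*

(i) *The functions $p-b_G$ and $p-u$ are skew-supermodular for every hypergraph $G$ and every $u:V\to\mathbb Z_+$.*

(ii) *If $X$ and $Y$ are maximizers of $p$, then so are $X\cap Y$ and $X\cup Y$, or so are $X-Y$ and $Y-X$.*

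(iii) *The inclusionwise minimal maximizers of $p$ are pairwise disjoint.*

*Proof.* A hyperedge meets at least as many of $X,Y$ as of $X\cap Y,X\cup Y$, and at least as many of $X,Y$ as of $X-Y,Y-X$. So $-b_G$ satisfies both $(\cap\cup)$ and $(-)$. Also $u=b_G$ when $G$ consists of $u(v)$ copies of each $\{v\}$. This proves (i), and (ii) is immediate from the definition. If two distinct minimal maximizers $X,Y$ met, then $X\cap Y$ and $X-Y$ would both be proper subsets of $X$, contradicting (ii). $\square$

**Lemma 2.5.** *Theorem 2.3 holds for $k=2$.*

*Proof.* Let $p_1,p_2$ be $(2,m)$-bounded, and put $S=\{v:m(v)=2\}$ and $W=\{v:m(v)=1\}$. For $i=1,2$, the minimal sets with $p_i(X)=2$ are pairwise disjoint by Lemma 2.4(iii). Each of them that avoids $S$ contains two nodes of $W$, since $m(X)\ge2$. Choosing one such pair from each gives a matching $M_i$ on $W$. Add further pairs to $M_1$ until at most one node of $W$ is unmatched.

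The graph $(W,M_1\cup M_2)$ is bipartite, because its cycles alternate between the two matchings. Let $W_1,W_2$ be the sides of a bipartition, and take the hyperedges $S\cup W_1$ and $S\cup W_2$. Their sizes differ by at most one because of $M_1$, so they form a $(2,m)$-hypergraph. A set with $p_i(X)=1$ has $m(X)\ge1$, so it meets one of them. A set with $p_i(X)=2$ contains a node of $S$ or a pair of $M_i$, so it meets both. $\square$

The next lemma is the main step.

**Lemma 2.6.** *Let $p_1,p_2$ be $(k,m)$-bounded and let $v\in V$. Suppose that a $(k,m)$-hypergraph $H$ weakly covers $p_1-\chi_v$ and $p_2$. Then, by replacing at most two hyperedges of $H$, we can obtain a $(k,m)$-hypergraph that weakly covers $p_1$ and $p_2$.*

*Proof.* Call $X$ *violated* if $p_1(X)>b_H(X)$; we may assume that such a set exists. Since $p_1-b_H\le\chi_v$, every violated set contains $v$, and the violated sets are the maximizers of $p_1-b_H$, with value $1$. The difference of two violated sets avoids $v$, so it is not violated. By Lemma 2.4(i) and (ii), the violated sets are therefore closed under intersection and union. Let $A$ be the smallest and $B$ the largest of them. We have

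$$b_H(A)<p_1(A)\le m(A)=\sum_{h\in H}|h\cap A|\qquad\text{and}\qquad b_H(B)<p_1(B)\le k.$$

So some hyperedge $e$ has at least two nodes in $A$, and some hyperedge $e'$ avoids $B$. They are distinct, as $A\subseteq B$. Put

$$H_0=H-e-e',\qquad q_i=p_i-b_{H_0},\qquad m'=\chi_e+\chi_{e'}.$$

We claim that $q_1$ and $q_2$ are $(2,m')$-bounded. They are skew-supermodular by Lemma 2.4(i). If $p_i(X)\le b_H(X)$, then

$$q_i(X)\le b_H(X)-b_{H_0}(X)\le\min\{2,m'(X)\}.$$

Otherwise $i=1$ and $X$ is violated, so $A\subseteq X\subseteq B$. Then $X$ contains two nodes of $e$ and none of $e'$, and hence

$$q_1(X)=p_1(X)-b_H(X)+1=2\le m'(X).$$

This proves the claim.

By Lemma 2.5, some $(2,m')$-hypergraph $\{g,g'\}$ weakly covers $q_1$ and $q_2$. Thus $H_0+g+g'$ weakly covers $p_1$ and $p_2$, and each node lies in as many of its hyperedges as in $H$. The pairs $|g|,|g'|$ and $|e|,|e'|$ have the same sum, and within each pair the difference is at most one. So the hyperedge sizes are unchanged as well. $\square$

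*Proof of Theorem 2.3.* Let $p_1,p_2$ be the two functions. We maintain vectors $u_1,u_2:V\to\mathbb Z_+$ and a $(k,m)$-hypergraph that weakly covers $p_1-u_1$ and $p_2-u_2$. Start with $u_1=u_2=m$ and any $(k,m)$-hypergraph, which works because $p_i-m\le0$. While some $u_i(v)$ is positive, decrease it by one. The new functions $p_1-u_1$ and $p_2-u_2$ are $(k,m)$-bounded, so Lemma 2.6, with the indices exchanged if $i=2$, restores the weak covering. After $2m(V)$ steps we have $u_1=u_2=0$. $\square$

### 2.2 Symmetric functions

The passage from weak covers to covers is Lemma 2.9 of [3]. The following proof is a condensed form of the one given there.

**Lemma 2.7.** *Let $p$ be symmetric and skew-supermodular with maximum value $k$. If $H$ has exactly $k$ hyperedges and weakly covers $p$, then it covers $p$.*

*Proof.* Fix $T$ with $p(T)=k$, and let $X\subseteq V$. By skew-supermodularity and symmetry, $p(X)+k$ is at most one of

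$$p(X\cap T)+p(V-(X\cup T))\qquad\text{and}\qquad p(X-T)+p(T-X).$$

In each sum the first set lies in $X$ and the second in $V-X$. Since $p\le b_H$ and $b_H$ is monotone,

$$p(X)+k\le b_H(X)+b_H(V-X)\le d_H(X)+k.\qquad\square$$

*Proof of Theorem 2.1.* Both functions are $(k,m)$-bounded. Theorem 2.3 gives a $(k,m)$-hypergraph $H$ that weakly covers them, and by Lemma 2.7 it covers them. If $p_1(T)=k$, then all $k$ hyperedges meet both $T$ and $V-T$. So each hyperedge has at least two nodes, and $d_H(v)=m(v)$ for all $v$. $\square$

## 3 Applications

### 3.1 Colourings and prescribed hyperedges

For $m\equiv1$ and $1\le k\le|V|$, a $(k,m)$-hypergraph is a partition of $V$ into $k$ nonempty classes of nearly equal size. So Theorem 2.3 contains Király's skew-supermodular colouring theorem [3, Theorem 2.5], with balanced colour classes. It also yields the description of the possible hyperedges from which Theorem 2.1 is deduced in [3].

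**Corollary 3.1** ([3, Theorem 3.4]). *Let $k\ge1$ and let $p_1,p_2$ be $(k,m)$-bounded. A set $e\subseteq V$ is a hyperedge of some $(k,m)$-hypergraph weakly covering both functions if and only if*

(a) $\lfloor m(V)/k\rfloor\le|e|\le\lceil m(V)/k\rceil$;

(b) $\{v:m(v)=k\}\subseteq e\subseteq\{v:m(v)\ge1\}$;

(c) *for all $i$ and $X$ we have $|e\cap X|\le m(X)-p_i(X)+1$, and $e$ meets $X$ if $p_i(X)=k$.*

*Proof.* The inequality in (c) is necessary because at most $m(X)-|e\cap X|$ other hyperedges meet $X$. The other conditions are clearly necessary.

Conversely, by (b) and (c), $m-\chi_e$ takes values in $\{0,\dots,k-1\}$ and both functions $p_i-b_{\{e\}}$ are $(k-1,m-\chi_e)$-bounded. Apply Theorem 2.3 to them and add $e$. By (a), $m(V)-|e|$ lies between $(k-1)\lfloor m(V)/k\rfloor$ and $(k-1)\lceil m(V)/k\rceil$, so the result is nearly uniform. $\square$

### 3.2 Finding the hypergraph

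**Theorem 3.2.** *Given $m$ and maximization oracles for $p_1$ and $p_2$, the hypergraph in Theorem 2.1 can be found in time polynomial in $|V|$ and $k$.*

*Proof.* The proof of Theorem 2.3 applies Lemma 2.6 at most $2k|V|$ times. Every function that occurs has the form $f=p_i-b_G$, where $G$ has $O(k|V|)$ hyperedges. Hence the oracle computes $\max f$, and in particular tells us whether a violated set exists.

A set $Z$ contains a maximizer of $f$ if and only if $\max(f-\chi_{V-Z})=\max f$, which is another oracle call. Deleting nodes from $Z$ for as long as this test succeeds leaves a minimal maximizer. When $\max f>0$, the minimal maximizers are nonempty and pairwise disjoint, so we can find them all by removing each one found and repeating. This provides the sets needed in Lemma 2.5. It also provides the set $A$, and hence the hyperedge $e$, in Lemma 2.6.

Finally, in the notation of Lemma 2.6, a hyperedge $e'$ avoids $B$ if and only if $\max(p_1-b_{H-e'})=1$. So $e'$ is found with at most $k$ calls. $\square$

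### 3.3 The minimum version

Assume the hypotheses of Theorem 2.2, and put

$$C_i=\{m:V\to\{0,\dots,k\}\ :\ m(X)\ge p_i(X)\text{ for all }X\subseteq V\}.$$

It remains to find a cheapest vector in $C_1\cap C_2$. This step is standard and is not where our proof differs from [3]. It rests on the following form of the contrapolymatroid property known from [1] and [4], which we prove for completeness.

**Lemma 3.3.** *If $m,m'\in C_i$ and $m(V)>m'(V)$, then $m-\chi_v\in C_i$ for some $v$ with $m(v)>m'(v)$.*

*Proof.* Let $D=\{v:m(v)>m'(v)\}$, and call $X$ *tight* if $m(X)=p_i(X)$. If the lemma fails, every node of $D$ lies in a tight set. Choose a family $\mathcal F$ of tight sets whose union $Z$ contains $D$, with $\sum_{X\in\mathcal F}|X|$ minimum.

Suppose that two members $X,Y$ of $\mathcal F$ meet. If they satisfy $(\cap\cup)$ for $p_i$, then $X\cup Y$ is tight and can replace them. If they satisfy $(-)$, then

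$$m(X)+m(Y)\le p_i(X-Y)+p_i(Y-X)\le m(X)+m(Y)-2m(X\cap Y).$$

So $X-Y$ and $Y-X$ are tight and $m(X\cap Y)=0$. In particular $X\cap Y$ avoids $D$, and the two differences can replace $X$ and $Y$. Both cases contradict the choice of $\mathcal F$.

The members of $\mathcal F$ are thus disjoint, and $m(Z)=\sum_{X\in\mathcal F}p_i(X)\le m'(Z)$. Since $m\le m'$ outside $Z$, we get $m(V)\le m'(V)$, a contradiction. $\square$

We use Edmonds' theorem that a maximum-weight common independent set of two matroids, given by independence oracles, can be found in polynomial time [8, Chapter 41].

*Proof of Theorem 2.2.* Take $k$ copies of each node $v$, each of weight $c(v)$. For a set $I$ of copies, let $m_I(v)$ be the number of copies of $v$ outside $I$. Call $I$ *$i$-independent* if $m_I\in C_i$; one oracle call tests this.

The empty set is $i$-independent because $p_i\le k$ and $p_i(\emptyset)\le0$, and subsets of $i$-independent sets are $i$-independent. If $I,J$ are $i$-independent and $|I|<|J|$, then Lemma 3.3, applied to $m_I$ and $m_J$, shows that some element of $J-I$ can be added to $I$. We therefore have two matroids. A maximum-weight common independent set gives a vector $m\in C_1\cap C_2$ minimizing $\sum_v c(v)m(v)$. Theorem 3.2 then constructs a nearly uniform common cover $H$ with $k$ hyperedges and $d_H(v)=m(v)$.

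Let $G$ be any hypergraph covering both functions, and put $m_G(v)=\min\{k,d_G(v)\}$. For all $X$ and $i$,

$$m_G(X)\ge\min\Big\{k,\sum_{v\in X}d_G(v)\Big\}\ge\min\{k,d_G(X)\}\ge p_i(X).$$

So $m_G\in C_1\cap C_2$, and $G$ costs at least as much as $H$. Finally, the total size of $G$ is at least $\sum_v d_G(v)$, while that of $H$ equals $\sum_v d_H(v)$ because $H$ has no singleton hyperedge. Hence $H$ has minimum total size when $c\equiv1$. $\square$

## References

[1] J. Bang-Jensen, A. Frank and B. Jackson, *Preserving and increasing local edge-connectivity in mixed graphs*, SIAM J. Discrete Math. **8** (1995), 155–178.

[2] K. Bérczi, K. Chandrasekaran, T. Király and S. Kulkarni, *Hypergraph connectivity augmentation in strongly polynomial time*, ESA 2024, LIPIcs **308**, Article 22; arXiv:2402.10861.

[3] A. Bernáth and T. Király, *Covering symmetric skew-supermodular functions with hyperedges*, EGRES Technical Report TR-2008-05 (2008).

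[4] A. Frank, *Augmenting graphs to meet edge-connectivity requirements*, SIAM J. Discrete Math. **5** (1992), 25–53.

[5] A. Frank, T. Király, J. Pap and D. Pritchard, *Characterizing and recognizing generalized polymatroids*, Math. Program. **146** (2014), 245–273.

[6] R. Mizutani, *Supermodular extension of Vizing's edge-coloring theorem*, arXiv:2211.07150.

[7] A. Schrijver, *Supermodular colourings*, Matroid Theory (Szeged, 1982), Colloq. Math. Soc. János Bolyai **40**, North-Holland, 1985, 327–343.

[8] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[9] Z. Szigeti, *Hypergraph connectivity augmentation*, Math. Program. **84** (1999), 519–527.

[10] É. Tardos, *Generalized matroids and supermodular colourings*, Matroid Theory (Szeged, 1982), Colloq. Math. Soc. János Bolyai **40**, North-Holland, 1985, 359–382.
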